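# Learnable recurrent neural networks almost always implement definite memory machines with a clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammer and Tiňo (2003) showed that recurrent networks with small weights have two properties: they can be approximated by definite memory machines, and they form a distribution independent learnable class. We ask whether the second property can be had without the first. Consider tanh networks with at least as many inputs as neurons, inputs from a box, and a fixed initial context. We prove that in *every* learnable set of weights, however it is chosen, Lebesgue almost every network is approximated by a definite memory machine with a clock. Such a machine knows only the most recent inputs and the length of the sequence modulo a constant. Conversely, the networks of this kind form, up to a null set, an open set whose compact subsets are learnable. If the initial context is free, the clock disappears, and almost every member of a learnable class is a contraction in a suitable metric. For free contexts and any number of inputs, even one, we prove the weaker statement that almost no member of a learnable class has a positive Lyapunov exponent.

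## 1 Introduction

A recurrent network processes sequences of any length with a fixed number of weights, but this number does not bound the amount of data needed for training. The VC dimension of the usual architectures grows with the length of the inputs (Dasgupta and Sontag, 1996; Koiran and Sontag, 1998). Guarantees which hold for all lengths and all distributions therefore require a restriction of the weights.

Hammer and Tiňo (2003) found such a restriction. Small weights make the transition function a contraction, a contraction behaves like a definite memory machine (DMM), and this yields uniform convergence of empirical distances (UCED). Later work gives quantitative bounds under norm or stability conditions (Chen, Li, Zhao, 2019; Gonon, Grigoryeva, Ortega, 2020; Eringis et al., 2023). Hammer and Tiňo stress that their condition is only one sufficient condition. One would like to have others, because a DMM cannot keep even one bit indefinitely.

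The known negative results leave room for such conditions. Lower bounds on the VC dimension use specially designed weights, which a regularizer might exclude. Results on vanishing and exploding gradients concern optimization (Bengio, Simard, Frasconi, 1994; Mikhaeil, Monfared, Durstewitz, 2021). Maass and Sontag (1999) do derive definite memory as a necessity, but they derive it from noise in the computation.

We show that learnability itself forces definite memory, with two qualifications which cannot be avoided. A null set of weights must be exempted, since a single network is always learnable. And the machine must be allowed a counter modulo a constant, which ignores the inputs. We assume nothing about the shape of the set of weights. To our knowledge, no converse of this kind has been given before.

The proof treats shattering as a control problem, in which many slightly different networks have to be steered to prescribed states by one common input sequence. This is ensemble control in the sense of Agrachev, Baryshnikov and Sarychev (2016). Our rank computation is a variant of the accessibility result of Albertini and Dai Pra (1995), and the dimension count which follows it adapts an idea from the theory of universal nonsingular controls (Sontag and Wirth, 1998). The main work is to find a steerable ensemble inside an arbitrary set of positive measure, with all of its members at points of instability at the same time.

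Section 2 defines the models. Section 3 shows that stable networks implement DMMs with a clock, and Section 4 shows that almost every other network can be driven onto an unstable cycle. Section 5 contains the characterization of learnability (Theorem 5.4). Section 6 treats networks with fewer inputs than neurons.

## 2 Finite memory models with a clock

Fix the number $n\ge1$ of neurons and the number $d\ge 1$ of inputs. Put $X=[-1,1]^d$ and $U=(-1,1)^n$. A network is given by weights $\theta=(W,V,b)\in\mathbb R^P$, where $P=n^2+nd+n$. Its transition function is
$$f_\theta(x,u)=\tanh(Wu+Vx+b).$$
The logistic activation, and any other input box with nonempty interior, reduce to this case by affine changes of coordinates. In particular, the box may be arbitrarily small.

We write sequences in temporal order and concatenate them by juxtaposition. The length of $s\in X^*$ is $|s|$, and $F_\theta(y,s)$ is the state reached from $y$ after reading $s$. Norms are Euclidean unless marked otherwise. "Almost every" refers to Lebesgue measure.

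Throughout, $Y\subseteq U$ is a nonempty convex set of permitted initial contexts. The cases of main interest are a single point, as in practice, and $Y=U$, as in Hammer and Tiňo (2003).

**Definition 2.1** *For $L,p\geq1$, let $\tau_{L,p}(s)=s$ if $|s|\le L$. Otherwise, let $\tau_{L,p}(s)$ consist of the last $L'$ entries of $s$, where $L\le L'<L+p$ and $L'\equiv|s| \pmod p$. The network $\theta$ has* clocked definite memory *if, for some period $p$,*
$$\lim_{L\to\infty}\ \sup_{y\in Y,\ s\in X^*}|F_\theta(y,s)-F_\theta(y,\tau_{L,p}(s))|=0 .$$

For $p=1$ this is the property which Hammer and Tiňo (2003, Lemma 3.2) derive from contractivity. In general, quantization of the inputs yields an approximating finite machine which consists of a shift register and a counter modulo $p$.

**Definition 2.2** *For $\Theta\subseteq\mathbb R^P$, let $\mathcal H(\Theta)$ consist of the functions $s\mapsto F_\theta(y,s)_j$ with $\theta\in\Theta$, $y\in Y$ and $j\le n$. Sequences $s_1,\dots,s_m$ are $\epsilon$-shattered if there are reals $r_1,\dots,r_m$ such that, for every $I\subseteq\{1,\dots,m\}$, some $h\in\mathcal H(\Theta)$ satisfies $h(s_l)\ge r_l+\epsilon$ for $l\in I$ and $h(s_l)\le r_l-\epsilon$ for $l\notin I$. The set $\Theta$ is* learnable *if, for each $\epsilon>0$, the sizes of the $\epsilon$-shattered sets are bounded.*

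Thus learnability means finite fat-shattering dimension at every scale. Once the outputs are rescaled to $[0,1]$ and the zero function is adjoined, it is equivalent to the distribution independent UCED property (Hammer and Tiňo, 2003, Lemma 5.4). We read out single neurons, so our negative results do not rely on a powerful output layer. By continuity, the closure of a learnable set is learnable.

## 3 Stable recurrent networks implement DMMs with a clock

An *orbit* is a sequence of states with $u_0\in Y$ and $u_t=f_\theta(x_t,u_{t-1})$. The Jacobian of step $t$ is
$$A_t=D(u_t)W,\qquad D(u)=\operatorname{diag}(1-u_1^2,\dots,1-u_n^2).$$

**Definition 3.1** *For $0<c\le1$, let $\ell_c(\theta,T)$ be the supremum of $\|A_{a+T}\cdots A_{a+1}\|$ over all $a\geq0$ and all orbits with inputs in $cX$. Put*
$$\Lambda_c(\theta)=\lim_{T\to\infty}\tfrac1T\log\ell_c(\theta,T)=\inf_{T\geq 1}\tfrac1T\log\ell_c(\theta,T).$$
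*The network is* stable *if $\Lambda_1(\theta)<0$. It is* unstable *if $\Lambda_c(\theta)>0$ for some $c<1$. The set of stable networks is denoted by $\mathcal S$.*

The limit equals the infimum because $\ell_c$ is submultiplicative in $T$. Both properties define Borel sets, because $\ell_c$ is lower semicontinuous in $\theta$ and monotone in $c$. Stability concerns only the states which are reachable from $Y$, and it permits large weights.

**Lemma 3.2** *Assume $\theta_0$ is stable. Then there are a neighborhood $\mathcal N\subseteq\mathcal S$ of $\theta_0$, a period $p$, and constants $C,\nu>0$ such that*
$$|F_\theta(y,s)-F_\theta(y',s')|\le Ce^{-\nu L}$$
*whenever $\theta\in\mathcal N$, $y,y'\in Y$, the sequences $s,s'$ share their last $L$ entries, and $|s|\equiv|s'|\pmod p$.*

**Proof.** Let $K$ be the closure of the set of all states on orbits of $\theta_0$, and let $K^r$ be its closed $r$-neighborhood. Choose $m$ with $\ell_1(\theta_0,m)\le1/4$. By compactness, there are $r>0$ and a bounded neighborhood $\mathcal N$ such that, for $\theta\in\mathcal N$ and $s\in X^m$, the map $F_\theta(\cdot,s)$ has derivative of norm at most $1/2$ on $K^r$ and differs from $F_{\theta_0}(\cdot,s)$ by at most $r/2$ on $K$. It therefore maps $K^r$ into itself. Cutting orbits into blocks of length $m$ gives $\ell_1(\theta,T)\le C_12^{-T/m}$, so $\mathcal N\subseteq\mathcal S$.

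Suppose first that $|s|=|s'|=T$. Differentiate along the segment from $(y,s)$ to $(y',s')$ in the convex set $Y\times X^T$. Only the context and the first $T-L$ inputs vary, so a geometric sum gives
$$|F_\theta(y,s)-F_\theta(y',s')|\le C_22^{-L/m}.\tag{1}$$

To compare different lengths, fix $y_0\in Y$ and put $z_t(\theta)=F_\theta(y_0,0^t)$. As $K$ is compact, there are multiples $a$ and $p>0$ of $m$ with $|z_{a+p}(\theta_0)-z_a(\theta_0)|\le r/4$. Let $B\subseteq K^r$ be the closed ball of radius $r$ about $z_a(\theta_0)$. After shrinking $\mathcal N$, we have $z_a(\theta)\in B$, and $F_\theta(\cdot,0^p)$ maps $B$ into itself with Lipschitz constant $1/2$. Hence
$$|z_{a+ip}(\theta)-z_{a+i'p}(\theta)|\le 2r\cdot2^{-\min(i,i')}.\tag{2}$$

We may assume $L\ge2a$. Let $v$ consist of the last $\lfloor L/2\rfloor$ entries of $s$. By (1), replacing both contexts by $y_0$ and all entries before $v$ by zeros causes an error which is exponentially small in $L$. Since the lengths are congruent, the resulting states are
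$$F_\theta(z_{a+ip}(\theta),0^jv)\quad\text{and}\quad F_\theta(z_{a+i'p}(\theta),0^jv)$$
with the same $j<p$ and with $i,i'\ge (L/2-a)/p-1$. All the maps $F_\theta(\cdot,0^jv)$ have a common Lipschitz constant on $B$, so (2) finishes the proof. □

The clock can be dropped if $f_\theta(x,y)\in Y$ for some $x\in X$ and $y\in Y$. Indeed, $F_\theta(f_\theta(x,y),s)=F_\theta(y,xs)$, so by (1) the length can be changed by one at exponentially small cost.

In general the clock is needed. Take $n=d=1$, $Y=\{1/2\}$ and $\theta$ near $(-2,0,0)$. The states alternate in sign and have modulus at least $1/2$, and every Jacobian has modulus below $0.9$. These networks are stable, and they report the parity of the length.

The truncation argument of Hammer and Tiňo (2003, Lemma 5.5) now applies.

**Corollary 3.3** *The set $\mathcal S$ is open, its members have clocked definite memory, and its compact subsets are learnable.*

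**Proof.** The first two claims follow from Lemma 3.2. On a compact subset, a finite cover provides common $p$, $C$ and $\nu$. Given $\epsilon$, choose $L$ with $Ce^{-\nu L}\le\epsilon/2$. If $s_1,\dots,s_m$ are $\epsilon$-shattered, their images under $\tau_{L,p}$ are $\epsilon/2$-shattered and have length below $L+p$. For each fixed length, each neuron is computed by a feedforward sigmoidal network with parameters $(\theta,y)$. Such a network has finite pseudo-dimension (Karpinski and Macintyre, 1997). Hence $m$ is bounded. □

## 4 Almost every other network can reach an unstable cycle

In this section and the next, **we assume $d\ge n$**. If $V$ has rank $n$, we write $V^+=V^\top(VV^\top)^{-1}$, so that $VV^+=I$. We first show that the borderline between stability and instability is negligible.

**Lemma 4.1** *Almost every network is stable or unstable.*

**Proof.** For an integer $M\geq1$, let $Z_M$ be the set of networks which are neither stable nor unstable and satisfy $\operatorname{rank}V=n$ and $\|V^+W\|_\infty<M$. Here $\|\cdot\|_\infty$ is the maximal absolute row sum. It suffices to show that each $Z_M$ is null.

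Consider the linear flow $\varphi_h(W,V,b)=(e^hW,e^{Mh}V,b)$. For $\theta\in Z_M$ and $h>0$, every orbit of $\theta$ is also an orbit of $\varphi_h\theta$, with inputs
$$x_t'=e^{-Mh}\bigl(x_t-(e^h-1)V^+Wu_{t-1}\bigr).$$
These lie in $cX$ for $c=e^{-Mh}(1+(e^h-1)\|V^+W\|_\infty)$, and $c<1$ by Bernoulli's inequality. The states are unchanged, so each Jacobian is multiplied by $e^h$. Therefore $\Lambda_c(\varphi_h\theta)\ge\Lambda_1(\theta)+h>0$.

Thus $\varphi_hZ_M$ is disjoint from $Z_M$ for every $h>0$, and the uncountably many sets $\varphi_hZ_M$ are pairwise disjoint. They cannot all have positive measure, so $Z_M$ is null. □

**Lemma 4.2** *Assume $\theta_0=(W,V,b)$ is unstable, $V$ has rank $n$, and $W$ is invertible and has no zero entry. Then there are $y\in Y$ and nonempty sequences $s,w$ with entries in the interior of $X$ such that $o=F_{\theta_0}(y,s)$ is a fixed point of $F_{\theta_0}(\cdot,w)$. Moreover, the Jacobian at this fixed point has an eigenvalue outside the unit circle and none on it.*

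**Proof.** Fix $c<1$ with $\Lambda_c(\theta_0)>0$, and consider orbits with inputs in $cX$. From time $1$ on, they lie in a compact set $K_0\subset U$. A step from $u$ to $u'$ with input $x$ becomes a step from $\tilde u$ to $\tilde u'$ if we use the input
$$x+V^+\bigl(\operatorname{artanh}\tilde u'-\operatorname{artanh}u'-W(\tilde u-u)\bigr).\tag{3}$$
There is $r>0$ such that (3) is defined and interior to $X$ whenever both states are moved by at most $2r$.

Partition $K_0$ into $Q$ cells of diameter at most $r$. Call an orbit segment a loop if it begins and ends in the same cell. Every segment in $K_0$ splits into at most $Q$ loops and at most $Q$ single steps: go to the last visit of the current cell, take one step, and repeat. Single steps have Jacobians of norm at most $\|W\|$, whereas the products along segments are unbounded. Hence there are loops $u_\alpha,\dots,u_\beta$, with $\alpha\geq1$ and $\beta\ge\alpha+3$, for which $J=A_{\beta-1}\cdots A_{\alpha+2}$ has arbitrarily large norm.

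Choose $o$ within $r$ of $u_\alpha$ and $o'$ within $r$ of $u_{\alpha+1}$. By (3), interior inputs realize both the path $u_0,\dots,u_{\alpha-1},o$ and the cycle $o,o',u_{\alpha+2},\dots,u_{\beta-1},o$. The Jacobian of the cycle is $M=D(o)WJD(o')W$, and
$$\operatorname{tr}M=\sum_{i,j}(1-o_i'^2)(1-o_j^2)\,W_{ij}(WJ)_{ji}.$$
The $2n$ factors $1-o_i'^2$ and $1-o_j^2$ can be varied independently over intervals of a length $r'>0$ which depends only on $r$ and $n$. Taking a mixed second difference gives
$$4\max_{o,o'}|\operatorname{tr}M|\ \ge\ r'^2\max_{i,j}|W_{ij}(WJ)_{ji}| .$$
By the assumptions on $W$, we can therefore achieve $|\operatorname{tr}M|>n$. Then some eigenvalue has modulus above $1$.

Finally, $\det(M\otimes M-I)$ is a polynomial in $o$. It is nonzero at $o=(1,\dots,1)$, where $M=0$, so a small change of $o$ makes it nonzero. This excludes eigenvalues $\lambda$ with $\lambda\bar\lambda=1$. □

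We use the unstable manifold theorem in the following form (Palis and de Melo, 1982, Chapter 2). A hyperbolic fixed point of a local diffeomorphism persists under $C^1$-small perturbations. Its local unstable manifold varies continuously, has dimension equal to the number of eigenvalues outside the unit circle, and consists of points whose backward orbits converge to the fixed point.

For $\theta$ near $\theta_0$, we obtain a fixed point $o(\theta)$ of $F_\theta(\cdot,w)$, which is analytic in $\theta$ by the implicit function theorem. We also obtain a point $q(\theta)\ne o(\theta)$, continuous in $\theta$, and points $q_t(\theta)$ with
$$F_\theta(q_t(\theta),w^t)=q(\theta),\qquad \lim_{t\to\infty}q_t(\theta)=o(\theta).\tag{4}$$

**Corollary 4.3** *Almost no network outside $\mathcal S$ has clocked definite memory.*

**Proof.** By Lemma 4.1, almost every $\theta_0\notin\mathcal S$ satisfies the assumptions of Lemma 4.2. For large $t$, a change of the last entry of $s$ gives a sequence $s'$ which leads to $q_t(\theta_0)$. The sequences $sw^t$ and $s'w^t$ have equal length and share their last $t$ entries. They lead to $o(\theta_0)$ and $q(\theta_0)$, which are distinct and do not depend on $t$. □

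## 5 Learnability

An *ensemble* $\vec\theta=(\theta_1,\dots,\theta_k)$ consists of $k$ networks which read the same inputs. We regard it as one network with $N=kn$ neurons, a block diagonal recurrent matrix $\mathbf W$, and a stacked input matrix $\mathbf V$. It is *admissible* if

- $\mathbf W$ is invertible,
- the rows of $\mathbf V$ are nonzero and pairwise distinct up to sign, and
- $\mathbf W^{-1}\mathbf V$ has no zero row.

For each $k$, the inadmissible ensembles lie in the zero set of a nonzero polynomial. A sequence $\sigma$ is *regular* for $(\vec\theta,\vec y)$ if the derivative of $F_{\vec\theta}(\vec y,\cdot)$ at $\sigma$ has rank $N$. In that case, small changes of $\sigma$ move the $k$ states independently in all directions. If $\mathbf W$ is invertible, regularity is preserved when further inputs are appended.

**Lemma 5.1** *Assume $\vec\theta$ is admissible. Then for every $\vec y$ there is a regular sequence in $(\mathbb R^d)^N$.*

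**Proof.** Choose $e\in\mathbb R^d$ such that the entries of $v=\mathbf Ve$ have distinct nonzero moduli and $g=\mathbf W^{-1}v$ has no zero entry. Use inputs $x_t=\xi_te$. Let $a_t$ be the argument of $\tanh$ at time $t$, and let $R_t$ be the span of its derivatives with respect to $\xi_1,\dots,\xi_t$. Then $R_t$ does not depend on $\xi_t$, and
$$R_1=\mathbb Rv,\qquad R_{t+1}=\mathbf W\operatorname{diag}(\cosh^{-2}a_t)R_t+\mathbb Rv .$$
Write $a_t=\alpha+\xi_tv$. The dimension increases unless the vector $(g_j\cosh^2(\alpha_j+\xi_tv_j))_{j\le N}$ belongs to $R_t$. As functions of $\xi_t$, its coordinates have distinct exponential growth rates, so they are linearly independent. Hence this vector leaves any given proper subspace for some $\xi_t$. Successive choices give $R_N=\mathbb R^N$. □

We need to know that irregular sequences are rare in a strong sense. Below, *definable* refers to the real field with restricted analytic functions, $\mathbb R_{\rm an}$. Definability is preserved by Boolean operations and quantifiers, and $F_\theta(y,s)$ is definable on bounded sets for each fixed length. We use three standard facts (van den Dries and Miller, 1996).

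- A definable set is a finite union of $C^1$ manifolds. Its dimension is the largest of their dimensions.
- If all fibers of a definable map have dimension at most $a$, then the dimension of its domain exceeds that of its image by at most $a$.
- A positive definable function $R$ on $(0,1)$ satisfies $R(\eta)\ge\eta^K$ for some $K>0$ and all small $\eta$.

**Lemma 5.2** *Assume $\Gamma$ is a bounded definable set of pairs $(\vec\theta,\vec y)$ with $\vec\theta$ admissible, and $T\ge N(N+1)$. Then the set of $(\vec\theta,\vec y,\sigma)\in\Gamma\times X^T$ for which $\sigma$ is not regular has dimension at most $\dim\Gamma+dT-N-1$.*

**Proof.** Cut the beginning of $\sigma$ into $N+1$ blocks of length $N$. If one block is regular for the state in which it is entered, then $\sigma$ is regular. Once $(\vec\theta,\vec y)$ and the earlier blocks are fixed, the irregular choices of a block form a proper analytic subset of $(\mathbb R^d)^N$, by Lemma 5.1. They have dimension at most $dN-1$. Apply the inequality for fibers once for each block, and once for the remaining entries. □

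Lemmas 5.1 and 5.2 hold for every $d\geq 1$. The next lemma uses them to find a steerable ensemble inside a given set.

**Lemma 5.3** *Assume $\theta_0$ satisfies the assumptions of Lemma 4.2 and is admissible as an ensemble of size one. Assume $\Theta$ is closed and meets every neighborhood of $\theta_0$ in a set of positive measure. Then $\Theta$ is not learnable.*

**Proof.** Take $y,s,w$ from Lemma 4.2. Choose an open ball $\mathcal N$ about $\theta_0$ on which (4) holds, and make it small enough for two further properties. First, there are a neuron $j_0$, a threshold $r$ and $\epsilon>0$ such that, throughout $\mathcal N$, the values $o(\theta)_{j_0}$ and $q(\theta)_{j_0}$ lie on opposite sides of $r$ at distance at least $\epsilon$. Second, an ensemble from $\mathcal N$ can be inadmissible only if, for some $j$, two of its members have the same $j$th row of $V$.

Fix $k$. We shall find $\theta_1,\dots,\theta_k\in\Theta\cap\mathcal N$ and one regular sequence, with interior entries, which leads each $\theta_i$ from $y$ to $o(\theta_i)$.

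*Step 1: networks which share a sequence.* By appending copies of $w$, we may assume $s=\sigma_0x_0$, where $x_0$ is a single entry and $T=|\sigma_0|\ge N(N+1)$. Let $V_0$ be the input matrix of $\theta_0$. The implicit function theorem gives an analytic map $\pi$ with values in $\mathbb R^n$ such that
$$F_\theta\bigl(y,\ \sigma\,(x_0+V_0^+\pi(\theta,\sigma))\bigr)=o(\theta).$$
It is defined on a connected open neighborhood $\Omega\subseteq\mathcal N\times X^T$ of $(\theta_0,\sigma_0)$, which we choose so that all these inputs are interior.

Outside a closed null subset of $\Omega$, the analytic map $(\theta,\sigma)\mapsto(\sigma,\pi(\theta,\sigma))$ has constant rank $dT+\rho$, where $\rho\le n$. By the constant rank theorem, this part of $\Omega$ is covered by countably many analytic charts $\Sigma\times A$ in which the map depends only on the first coordinate. Here $\Sigma$ and $A$ are open balls of dimensions $dT+\rho$ and $P-\rho$. Write the points of a chart as $(\theta(\zeta,a),\sigma(\zeta))$. Choose a chart in which
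$$E=\{(\zeta,a):\theta(\zeta,a)\in\Theta\}$$
has positive measure.

For each $\zeta$, the *leaf* $\theta(\zeta,A)$ is an analytic submanifold of $\mathbb R^P$ of codimension $\rho$. A single sequence $s_\zeta$, which begins with $\sigma(\zeta)$, leads every network $\theta$ on this leaf to its own point $o(\theta)$.

*Step 2: no row of $V$ is constant on a leaf.* Fixing a row defines an affine subspace of codimension $d\ge n\ge\rho$. A leaf contained in this subspace would be open in it. The identity
$$F_\theta(y,s_\zeta w)=F_\theta(y,s_\zeta)\tag{5}$$
holds on the leaf. By analyticity it would then hold for some fixed $V$ and all $W$ and $b$.

Choose $-1<\beta_-<y_1<\beta_+<z<1$. Put $W=\gamma I$ and $b=-\gamma\beta(1,\dots,1)$, with $\beta\in[\beta_-,\beta_+]$ and $\gamma$ large. The first neuron evolves by $u\mapsto\tanh(\gamma(u-\beta)+(Vx)_1)$. After $s_\zeta$, its value is close to $1$ if $\beta=\beta_-$ and close to $-1$ if $\beta=\beta_+$. For some intermediate $\beta$ it therefore equals $z$. Since $z>\beta_+$, all later values exceed $z$ when $\gamma$ is large. This contradicts (5).

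*Step 3: choice of the ensemble.* Consider the map
$$\Psi(\zeta,a_1,\dots,a_k)=\bigl(\theta(\zeta,a_1),\dots,\theta(\zeta,a_k),\sigma(\zeta)\bigr)$$
on $\Sigma\times A^k$. By Step 2 and analyticity, the level sets of each row of $V$ are null in each leaf. So the ensemble is admissible almost everywhere on $\Sigma\times A^k$.

The map $\Psi$ is an embedding, since the chart recovers $(\zeta,a_i)$ smoothly from $(\theta_i,\sigma)$. Its image has dimension
$$dT+\rho+k(P-\rho)\ \ge\ kP+dT-N .$$
Apply Lemma 5.2 to the admissible ensembles in $\mathcal N^k$, with $\vec y=(y,\dots,y)$. The irregular pairs $(\vec\theta,\sigma)$ have dimension at most $kP+dT-N-1$. Hence $\sigma(\zeta)$, and with it $s_\zeta$, is regular almost everywhere on $\Sigma\times A^k$.

On the other hand, all $k$ networks belong to $\Theta$ on a set of measure $\int_\Sigma\operatorname{vol}(E_\zeta)^k\,d\zeta>0$, where $E_\zeta=\{a:(\zeta,a)\in E\}$. The required ensemble and sequence therefore exist.

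*Step 4: shattering.* Take $k=2^m$, and index the ensemble by the sets $I\subseteq\{1,\dots,m\}$. By regularity, sequences over $X$ lead it to every point of a neighborhood of $(o(\theta_I))_I$. By (4), for large $t$ and each $l\le m$, there is thus a sequence $s_l$ which leads $\theta_I$ to $q_t(\theta_I)$ if $l\in I$, and to $o(\theta_I)$ otherwise. Consequently
$$F_{\theta_I}(y,s_lw^t)=\begin{cases}q(\theta_I)&\text{if } l\in I,\\ o(\theta_I)&\text{if } l\notin I.\end{cases}$$
So neuron $j_0$ $\epsilon$-shatters $s_1w^t,\dots,s_mw^t$. The margin $\epsilon$ was chosen before $m$. □

We can now answer the question of the introduction.

**Theorem 5.4** *Assume $d\ge n$, and assume $Y\subseteq U$ is nonempty and convex.*

1. *If $\Theta\subseteq\mathbb R^P$ is learnable, then $\Theta\setminus\mathcal S$ is null. In particular, almost every member of $\Theta$ has clocked definite memory, with an error which decays exponentially in the memory length.*
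2. *The set of networks with clocked definite memory is the union of the open set $\mathcal S$ and a null set. Every compact subset of $\mathcal S$ is learnable.*

**Proof.** Part 2 combines Corollaries 3.3 and 4.3. For part 1, we may assume that $\Theta$ is closed. Suppose $\Theta\setminus\mathcal S$ has positive measure. Almost every point of this set is a density point of it, is unstable by Lemma 4.1, and satisfies the algebraic assumptions of Lemmas 4.2 and 5.3. Then Lemma 5.3 contradicts learnability. The exponential rate comes from Lemma 3.2. □

Hammer and Tiňo (2003) suggest structural risk minimization over a hierarchy indexed by the contraction parameter. The theorem limits what any other countable hierarchy of learnable classes can cover.

**Corollary 5.5** *Assume $d\geq n$. A set of weights is, up to a null set, a countable union of learnable sets if and only if almost all of its members have clocked definite memory.*

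**Proof.** Apply Theorem 5.4, and note that $\mathcal S$ is a countable union of compact sets. □

If the context is free, their sufficient condition becomes necessary almost everywhere, up to the choice of metric.

**Corollary 5.6** *Assume $d\ge n$, $Y=U$, and $\Theta$ is learnable. Then for almost every $\theta\in\Theta$, the transition function is a contraction in a metric which is bi-Lipschitz equivalent to the Euclidean one, and Definition 2.1 holds with $p=1$.*

**Proof.** For $\theta\in\mathcal S$, choose $C$ with $e^{\Lambda_1(\theta)}<C<1$, and put
$$\operatorname{dist}(u,u')=\sup_{s\in X^*}C^{-|s|}\,|F_\theta(u,s)-F_\theta(u',s)| .$$
This is at least $|u-u'|$. Since $U$ is convex, it is at most a constant multiple of $|u-u'|$. By construction, $\operatorname{dist}(f_\theta(x,u),f_\theta(x,u'))\le C\operatorname{dist}(u,u')$. The claim about $p$ follows by iterating this inequality. □

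## 6 Networks with few inputs

Now let $d\ge1$ be arbitrary, and let $Y=U$. For $d<n$ we cannot close orbits by (3). Instead we show that instability persists under perturbation of the weights for long enough to outweigh a polynomial loss in steering.

Fix $\theta_0$ with $\Lambda=\Lambda_1(\theta_0)>0$, and put $K_0=f_{\theta_0}(X\times\overline U)$. The first lemma uses two standard devices, a measure of maximal growth (Schreiber, 1998) and triangularization (Oseledets, 1968).

**Lemma 6.1** *There is an infinite orbit $(u_t)$ of $\theta_0$ in $K_0$, with inputs $x_t$ and Jacobians $A_t$, which has the following properties.*

1. *Some unit vector $e$ satisfies $\liminf_T\frac1T\log|A_T\cdots A_1e|\ge\Lambda$.*
2. *For each $\lambda>0$, the map $(\xi_t)_{t=0}^T\mapsto(\xi_t-\lambda A_t\xi_{t-1})_{t=1}^T$ has a linear right inverse of norm at most $e^{o(T)}$, where sequences carry the norm $\max_t|\xi_t|$.*

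**Proof.** Consider infinite orbits in $K_0$, together with their inputs and with orthogonal matrices $Q_t$ for which $R_t=Q_t^\top A_tQ_{t-1}$ is upper triangular. They form a compact metrizable space on which the shift acts continuously. By QR decomposition, every orbit and every $Q_0$ occur. The functions $\phi_j=\log|(R_1)_{jj}|$ are upper semicontinuous and bounded above. The sum of $\phi_1$ over $T$ shifts is $\log|A_T\cdots A_1e|$, where $e$ is the first column of $Q_0$.

For every $T$, this sum is at least $\Lambda T-O(1)$ at some point. A weak limit of the corresponding empirical measures is invariant and has $\int\phi_1\ge\Lambda$. The same is true of one of its ergodic components. Put $\chi_j=\int\phi_j$ for this component. Choose a point at which Birkhoff's theorem holds for all $\phi_j$ and all truncations $\max(\phi_j,-i)$, $i\in\mathbb N$. This gives property 1.

In the frames $Q_t$, the equations $\xi_t-\lambda A_t\xi_{t-1}=\zeta_t$ are triangular. Consider the scalar equation with coefficients $r_t=\lambda(R_t)_{jj}$.

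If $\chi_j+\log\lambda>0$, all products of consecutive $|r_t|$ with $t\le T$ are at least $e^{-o(T)}$, and we solve backwards from $\xi_T=0$. Otherwise all these products are at most $e^{o(T)}$ (use a truncation if $\chi_j=-\infty$), and we solve forwards from $\xi_0=0$. In both cases the solution operator has norm at most $Te^{o(T)}$. The off-diagonal entries are bounded, so back substitution through the $n$ coordinates gives property 2. □

**Lemma 6.2** *Put $\mu=3\Lambda/4$. There are $\delta>0$, a compact cube $K_1\subset U$, and an infinite set $\mathcal T\subseteq\mathbb N$ with the following property. For each $\kappa>0$ and all sufficiently large $T\in\mathcal T$, every $\theta$ with $|\theta-\theta_0|\le e^{-\kappa T}$ has contexts $y,y'\in K_1$ such that*
$$|y-y'|\le e^{-\mu T},\qquad |F_\theta(y,x_1\cdots x_T)-F_\theta(y',x_1\cdots x_T)|\ge\delta .$$

**Proof.** Let $G=e^{o(T)}\geq 1$ bound the right inverses $S$ from Lemma 6.1 for $\lambda=1$ and $\lambda=e^{-\mu}$. We use the usual shadowing argument. Suppose $|g_t(z_{t-1})-z_t|\le\alpha$, and suppose $\|Dg_t-\lambda A_t\|\le1/(2G)$ within distance $2G\alpha$ of $z_{t-1}$. Then
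$$\xi\mapsto S\bigl((g_t(z_{t-1}+\xi_{t-1})-z_t-\lambda A_t\xi_{t-1})_t\bigr)$$
is a contraction of the ball of radius $2G\alpha$ into itself. Its fixed point gives an exact orbit $z_t+\xi_t$ of the maps $g_t$.

Let $B$ bound the first and second derivatives of $f$ in $(\theta,u)$, for $\theta$ near $\theta_0$, $u\in U$ and $x\in X$. Put $\eta=e^{-\kappa T}$ and $\beta=B\eta(1+2GB)$. Then $G\beta\to0$. For large $T$, shadowing with $\lambda=1$ and $\alpha=B\eta$ gives an orbit $\hat u_t$ of $\theta$, with the same inputs, within $2GB\eta$ of $u_t$. Its Jacobians satisfy $\|\hat A_t-A_t\|\le\beta$.

Put $v_t=A_t\cdots A_1e$. The numbers $e^{-\mu t}|v_t|$ tend to infinity. Let $\mathcal T$ be the set of times at which they exceed all earlier values. For $T\in\mathcal T$, the vectors $e^{\mu(T-t)}v_t/|v_T|$ have norm at most $1$ for $t\le T$, with equality at $T$, and they form an orbit of the maps $e^{-\mu}A_t$. Shadow them with $g_t=e^{-\mu}\hat A_t$ and $\alpha=\beta$, and multiply the result by $e^{-\mu(T-t)}$. For large $T$ this gives vectors with
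$$\hat v_t=\hat A_t\hat v_{t-1},\qquad|\hat v_t|\le2e^{-\mu(T-t)},\qquad|\hat v_T|\ge\tfrac12 .$$

Put $\nu=5\Lambda/4<2\mu$. Since $Y=U$, the function $\ell_1(\theta,m)$ is continuous in $\theta$ for each $m$. By submultiplicativity, $F_\theta(\cdot,s)$ therefore has Lipschitz constant $Ce^{\nu|s|}$ on $U$, with one $C$ for all $\theta$ near $\theta_0$.

Let $K_1$ contain $K_0$ in its interior. For small fixed $a>0$ and large $T$, the points $z_t=\hat u_t+a\hat v_t$ lie in $K_1$. Taylor's formula gives $|f_\theta(x_t,z_{t-1})-z_t|\le2Ba^2e^{-2\mu(T-t)}$. Hence
$$|F_\theta(z_0,x_1\cdots x_T)-z_T|\le 2BCa^2\sum_{i\ge0}e^{(\nu-2\mu)i}=:C'a^2 .$$
Require also $a\le\min(1/2,1/(4C'))$. Then $y=\hat u_0$, $y'=z_0$ and $\delta=a/4$ have the stated properties. □

**Theorem 6.3** *Assume $Y=U$, with $n,d\ge1$ arbitrary. If $\Theta$ is learnable, then $\Lambda_1(\theta)\le0$ for almost every $\theta\in\Theta$.*

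**Proof.** We may assume that $\Theta$ is closed. Suppose it has a density point $\theta_0$ with $\Lambda_1(\theta_0)>0$. Fix $k$, put $N=kn$ and $H=N(N+1)$, and let $\sigma=x_1\cdots x_H$ be the beginning of the input sequence from Lemma 6.1. Let $\Delta$ be a nonzero polynomial which vanishes on all inadmissible ensembles of size $k$, and let $g$ be its degree.

For $0<\eta<1$, consider the compact set of pairs $(\vec\theta,\vec y)$ with $|\theta_i-\theta_0|\le1$, $|\Delta(\vec\theta)|\ge\eta$ and $\vec y\in K_1^k$. Let $R(\eta)$ be the supremum of all $r\le1$ with the following property: for each such pair there is $\vec z\in U^k$ for which $F_{\vec\theta}(\vec z,X^H)$ contains the ball of radius $r$ about $F_{\vec\theta}(\vec y,\sigma)$.

We claim that $R(\eta)>0$. Fix a pair. For each $\sigma'$ near $\sigma$, the implicit function theorem gives $\vec z(\sigma')\in U^k$ with $F_{\vec\theta}(\vec z(\sigma'),\sigma')=F_{\vec\theta}(\vec y,\sigma)$. The graph of this map over the interior sequences has dimension $dH$. By Lemma 5.2 with $\Gamma=\{\vec\theta\}\times U^k$, the irregular pairs $(\vec z,\sigma')$ have dimension at most $dH-1$. So the graph contains a regular pair. This yields a positive radius which is also valid for nearby $(\vec\theta,\vec y)$, and compactness proves the claim. Since $R$ is definable, $R(\eta)\ge\eta^K$ for some $K>0$ and all small $\eta$.

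Next, for all small $\eta$ there is $\vec\theta\in\Theta^k$ with
$$|\theta_i-\theta_0|\le\eta,\qquad|\Delta(\vec\theta)|\ge\eta^{g+1}.\tag{6}$$
To see this, expand $\Delta$ about $(\theta_0,\dots,\theta_0)$. Choose closed balls $B_1,\dots,B_k$ in the unit ball on whose product the lowest nonzero homogeneous part does not vanish. By density, $\Theta$ meets every $\theta_0+\eta B_i$ when $\eta$ is small.

Choose $\kappa>0$ with $\kappa(g+1)K<\mu$. For large $T\in\mathcal T$, take $\eta=e^{-\kappa T}$, an ensemble as in (6), and contexts $y_i,y_i'$ from Lemma 6.2. The states $F_{\theta_i}(y_i,\sigma)$ and $F_{\theta_i}(y_i',\sigma)$ differ by $O(e^{-\mu T})$, which is $o(R(\eta^{g+1}))$. So, from one tuple of contexts $\vec z$, sequences of length $H$ realize all $2^k$ choices between these states. After the further inputs $x_{H+1}\cdots x_T$, the two alternatives for each network are at least $\delta$ apart.

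Put $\epsilon=\delta/(3\sqrt n)$. For each network, some neuron has its two alternative values on opposite sides of a multiple of $\epsilon$, both at distance at least $\epsilon$ from it. There are at most $n(2/\epsilon+1)$ choices of the neuron and the multiple. If $k\ge2^mn(2/\epsilon+1)$, then $2^m$ networks share a choice, and they $\epsilon$-shatter $m$ sequences as in Step 4 of Lemma 5.3. Since $m$ is arbitrary, $\Theta$ is not learnable. □

## 7 Discussion

With at least as many inputs as neurons, the two properties which Hammer and Tiňo derive from small weights are essentially the same property. Almost every network has a learnable neighborhood exactly when it has clocked definite memory. In particular, no restriction of the weights can keep a positive volume of networks which store an input bit indefinitely and still guarantee generalization for all lengths and all distributions.

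The continuum of inputs matters. Take $n=d=1$, $y=1/2$ and $\theta$ near $(2,4,0)$, but restrict the inputs to $\{-1,0,1\}$. These networks remember the sign of the last nonzero input forever. All Jacobians along their orbits have modulus below $0.9$, so the outputs are Lipschitz in $\theta$ uniformly over all sequences, and the class is learnable. Intermediate inputs would let a sequence reach the boundary between the two memory states, where small differences of the weights are amplified. Likewise, our negative results concern the worst case over distributions and lengths. They do not exclude guarantees for a particular distribution.

For $d<n$, the characterization is incomplete. With free contexts, compact subsets of $\{\Lambda_1<0\}$ are learnable by Corollary 3.3, and no subset of $\{\Lambda_1>0\}$ of positive measure is learnable by Theorem 6.3. We have not proved that the remaining set $\{\Lambda_1=0\}$ is null. That statement would extend Corollary 5.6 to every architecture. The converse for a fixed context and $d<n$ also remains open.
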